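\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\KL}{\mathbf{KL}}
\newcommand{\hid}{\mathrm{hid}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hR}{\widehat R}

\title{Layer-Weighted PAC-Bayesian Bounds for Deep Gaussian Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variational Deep Gaussian Processes (DGPs) are trained by minimizing an empirical loss plus a Kullback--Leibler divergence $\KL$. F\"oll and Steinwart bounded their generalization gap by a term of order $(1+\KL)/\sqrt N$, assuming fixed inputs, Gaussian data generated by the model, and Lipschitz and boundedness conditions. We prove bounds for the Gaussian likelihood that need only independent observations, a bounded kernel in the output layer and a fourth moment bound on the outputs. Suppose that the posterior makes the output layer independent of the hidden layers and has bounded empirical risk. Then, with probability $1-\tau$, the gap is $\mathcal O(\sqrt\Gamma+\Gamma)$, where
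\[
N\Gamma\asymp B^2\bigl(\KL_\hid+\log(1/\tau)\bigr)+(1+\KL_\out)\log(2+\KL_\out)
\]
and $B^2=\mathcal O(1+\KL_\out)$ bounds the second moment of the output layer. For light-tailed outputs the square root term shrinks with the empirical risk. In the worst case the two divergences are multiplied. We show that this product rate is optimal up to a constant, for a two-layer squared exponential DGP with random inputs, when $2\le\KL_\out\le N$ and $3\log\KL_\out\le\KL_\hid\le N^{9/10}$. In particular, the value of the variational lower bound does not certify the risk. We also give a bound for posteriors that couple the layers, and show that for them no bound on the gap in terms of $\KL$ alone tends to zero.
\end{abstract}

\noindent\textbf{Keywords:} PAC-Bayesian bounds, Deep Gaussian Processes, Variational inference, Unbounded loss, Lower bounds

\section{Introduction}

Deep Gaussian Processes (DGPs) are compositions of Gaussian Processes (GPs). They are used for regression \citep{damianou,salimbeni,cutajar} and, in recurrent form, for time series \citep{mattos,foellss}. Inference is usually variational. The training objective then consists of an empirical loss and a Kullback--Leibler divergence, which are also the ingredients of a PAC-Bayesian risk bound \citep{germain,alquier}. \citet{fs} used this link to prove consistency of variational DGPs under the unbounded negative log likelihood. They observe one fixed input sequence $N$ times, assume that the data come from the model, and obtain a gap of order $(1+\KL)/\sqrt N$.

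In this paper the inputs may be fixed or random, the model may be misspecified, and the hidden layers are arbitrary. We find that the divergence of the hidden layers and that of the output layer have different prices. The first is weighted by the squared amplitude $B^2$ of the fitted output layer, and the second only by a logarithm. For the usual factorized posteriors, a bounded output kernel and outputs with a fourth moment, this has three consequences.
\begin{itemize}
\item If the amplitude and the empirical risk are bounded, the gap tends to zero as soon as $\KL=o(N/\log N)$. The earlier bound needs $\KL=o(\sqrt N)$.
\item No bound on the amplitude is needed, because $B^2=\mathcal O(1+\KL_\out)$. For bounded empirical risk it then suffices that $(1+\KL_\out)(\KL_\hid+\log(2+\KL_\out))=o(N)$. General second moment bounds need $\KL_\out=o(\sqrt N)$ in the worst case, even without hidden layers.
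\item In the parameter ranges of Theorem~\ref{thm:lower}, the product of the divergences, the logarithm and the confidence term are all necessary for the worst-case gap.
\end{itemize}
The main result is Theorem~\ref{thm:main}. All proofs are in the Appendix.

\section{Related Work on DGPs and unbounded losses}

PAC-Bayesian bounds for single GPs with bounded losses are due to \citet{seeger} and \citet{reeb}. For DGPs, \citet{dunlop} study the prior as the depth grows, and \citet{finocchio} prove contraction of the exact posterior under constrained priors. These results do not certify a given variational posterior. The work closest to ours is that of \citet{fs}, which we recall in Theorem~\ref{thm:fs}.

The general theory for unbounded losses has advanced since then. \citet{casado} use bounds on cumulant generating functions. Fast rates for generalized posteriors, under conditions on the excess loss or in Hellinger distance, are given by \citet{grunwald}, \citet{wang} and \citet{khribch}. The natural benchmark in our setting is the second moment bound for nonnegative losses; see \citet{haddouche} and \citet{chugg} for time-uniform versions. In the notation of Section~\ref{sec:notation} it reads
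\begin{equation}\label{eq:second}
R(Q)-\hR(Q)\le\frac{\lambda}{2N}\,\E_{\theta\sim Q}\PP\ell_\theta^2+\frac{\KL(Q\|P)+\log(1/\tau)}{\lambda}.
\end{equation}
It charges all layers at the same rate. We compare it with our bound after Theorem~\ref{thm:main}.

Bounds that improve with the empirical risk are known as optimistic rates. \citet{srebro} proved them for bounded smooth losses, with a factor $\log^3N$. For linear least squares, \citet{catoni} works with the Gram matrix of inputs and outputs, and \citet{rivasplata} compute Gaussian exponential moments given the sample. \citet{clerico} integrate out a Gaussian last layer. Our proof draws on these ideas and on two further tools. The first is the matrix Laplace method of \citet{tropp}, with the dimension-free device of \citet{hsu}. The second is the entropy method for penalized suprema. Lemma~\ref{lem:entropy} is a relative of inequalities of \citet{samson} and \citet{kanade}, and the idea of moving a parameter along the Herbst argument comes from \citet{bobkov}.

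\section{PAC-Bayesian Theory: Setting and Notation}\label{sec:notation}

We observe independent pairs $z^i=(\mathbf X^i,\mathbf y^i)$, $i=1,\dots,N$. Here $\mathbf X^i$ is a sequence of $\K$ input states and $\mathbf y^i\in\mathbb R^\K$. The entries of one pair may be dependent, and the pairs need not be identically distributed. We write
\[
\PP\ell=\frac1N\sum_{i=1}^N\E\,\ell(z^i),\qquad \PP_N\ell=\frac1N\sum_{i=1}^N\ell(z^i),\qquad Y(z)=\frac1\K\sum_{k=1}^\K y_k^2 .
\]
\citet{fs} consider the case of identically distributed pairs with nonrandom $\mathbf X^i$.

A parameter is a pair $\theta=(g,w)$. The finite or infinite sequence $w$ holds the weights of the output layer. The component $g$ lies in a standard Borel space and holds everything else. Let $u=(k,\omega)$ consist of a uniform index $k\in\{1,\dots,\K\}$ and independent hidden noise $\omega$. Let $\nu$ be the law of $u$, and put $y(z,u)=y_k$. Given jointly measurable features $\phi_g=(\phi_{g,j})_j$, the prediction and the loss are
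\begin{equation}\label{eq:model}
f_\theta(z,u)=\sum_jw_j\,\phi_{g,j}(z,u),\qquad \ell_\theta(z)=\int(y-f_\theta)^2\,d\nu .
\end{equation}
The Gaussian negative log likelihood with noise variance $\sigma^2$, averaged over $\omega$, is
\[
\ell_{\rm nll}=\frac{\K}{2\sigma^2}\,\ell_\theta+\frac\K2\log(2\pi\sigma^2).
\]
So a bound on the gap of $\ell_\theta$, multiplied by $\K/(2\sigma^2)$, bounds the gap of $\ell_{\rm nll}$ for all $\sigma$ simultaneously.

The prior $P=P_\hid\otimes P_\out$ does not depend on the data. Under $P_\out$ the $w_j$ are independent standard Gaussians, while $P_\hid$ is arbitrary. A \emph{posterior} is any distribution $Q(dg,dw)=Q_\hid(dg)Q_g(dw)$ with $\KL(Q\|P)<\infty$. Its risk and empirical risk are
\[
R(Q)=\E_{\theta\sim Q}\PP\ell_\theta,\qquad\hR(Q)=\E_{\theta\sim Q}\PP_N\ell_\theta .
\]
We put $\KL_\hid=\KL(Q_\hid\|P_\hid)$ and $\ell_{g,\rho}=\E_{w\sim\rho}\ell_{(g,w)}$. We call $Q$ \emph{factorized} if $Q_g=Q_\out$ does not depend on $g$, and then put $\KL_\out=\KL(Q_\out\|P_\out)$. A factorized posterior need not be Gaussian, and it may couple the hidden layers with each other.

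\section{The Deep and Deep Recurrent Gaussian Process models}

A DGP with $L$ hidden layers generates
\[
\mathrm h^{(l)}_k=\mathrm f^{(l)}(\mathbf x_k^{(l)})+\epsilon_k^{(l)}\quad(l=1,\dots,L),\qquad y_k=\mathrm f^{(L+1)}(\mathbf x_k^{(L+1)})+\epsilon_k .
\]
In a feed-forward model, $\mathbf x^{(l)}_k$ is the output of the previous layer. In the recurrent models of \citet{mattos} and \citet{foellss} it also contains earlier hidden states. A centered output GP whose kernel has a separable reproducing kernel Hilbert space can be written as $\mathrm f^{(L+1)}=\sum_jw_j\varphi_j$, where $\sum_j\varphi_j^2$ is the diagonal of the kernel. This is \eqref{eq:model} with $\phi_{g,j}=\varphi_j(\mathbf x_k^{(L+1)})$.

The component $g$ collects the hidden GPs, any spectral points, and any latent states that are treated as variational parameters. The sparse spectrum models have finitely many cosine features, whose squares sum to at most twice the signal variance. In inducing point models, $Q_\out$ changes only the law of the inducing variables, and $\KL_\out$ is the usual finite-dimensional divergence \citep{matthews}. The standard variational families of these models are factorized. Kernel hyperparameters must be fixed in advance or included in $g$.

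The loss of \citet{fs} also contains a squared error for each hidden layer. If the latent states are parameters, these terms do not involve the data and cancel in the gap. If the latent states are treated as observed, each term has the form \eqref{eq:model}, and our bounds can be applied to each layer.

\section{PAC-Bayesian Bounds for DGPs}

We first recall the result that we improve.

\begin{theorem}[{\citealp[Theorem 3]{fs}}]\label{thm:fs}
Let the inputs be fixed and the outputs be drawn independently from a Gaussian predictive distribution of the model. Assume the stochastic Lipschitz, Fubini and boundedness conditions of that paper. With probability at least $1-\tau$, the gap of $\ell_{\rm nll}$ under every variational posterior $Q$ is at most
\[
\bigl(\KL(Q\|P)+\log(1/\tau)+\mathcal L(\sqrt N)\bigr)/\sqrt N .
\]
The term $\mathcal L(\sqrt N)$ is bounded in $N$. It is a sum over the layers that involves their Lipschitz constants and covariance matrices.
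\end{theorem}

We use the following two assumptions instead.

\medskip\noindent\textbf{Assumption 1 (A1) [Bounded output kernel]:} There is $s>0$ with $\sum_j\phi_{g,j}(z,u)^2\le s^2$ for all $g,z,u$.

\medskip\noindent\textbf{Assumption 2 (A2) [Tail of the outputs]:} There are $b\ge s$ and $0<\eps\le b^2$ with
\[
\PP\bigl[Y^2\,\one\{Y>b^2\}\bigr]\le b^2\eps .
\]

(A1) holds for all stationary kernels. It excludes linear and arc-cosine output kernels on unbounded domains. (A2) holds with $\eps=b^2$ if $b\ge s$ and $\PP y_k^4\le b^4$ for all $k$. Lighter tails allow $\eps=b^2/N$. This is clear if $|y_k|\le b$. If $\PP\exp(y_k^2/v)\le2$ for all $k$ and some $v\ge s^2$, we may take $b^2=2v\log(eN)$. Indeed, $\PP e^{Y/v}\le2$ and $x^2\le3e^{x/2}$ for $x\ge0$ bound the left side of (A2) by $6v^2e^{-b^2/(2v)}\le b^4/N$.

For a posterior $Q$ define
\[
S_g=b^2+4s^2\,\KL(Q_g\|P_\out),\qquad V(Q)=\E_{g\sim Q_\hid}\PP\ell_{g,Q_g}^2 .
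\]

\begin{theorem}[Empirical Bound 1, all posteriors]\label{thm:general}
Assume (A1) and (A2), and fix $\eta,\lambda>0$ and $\tau\in(0,1)$. With probability at least $1-\tau$, every posterior $Q$ satisfies
\begin{align*}
R(Q)-\hR(Q)\le{}&\eta\,(R(Q)+\eps)+\frac3{\eta N}\,\E_{g\sim Q_\hid}\Bigl[S_g\log\frac{(6+2\eta^2N)S_g}{b^2}\Bigr]\\
&+\frac{\lambda V(Q)}N+\frac{\KL_\hid+\log(1/\tau)}\lambda .
\end{align*}
\end{theorem}

In contrast to \eqref{eq:second}, the divergence of the output layer is balanced against the first moment of the loss. Only $\KL_\hid$ and the confidence term are balanced against the second moment.

For factorized $Q$ we write
\[
S=b^2+4s^2\,\KL_\out,\qquad B^2=\max\Bigl\{b^2,\ \sup_{g,z,u}\E_{w\sim Q_\out}f_{(g,w)}(z,u)^2\Bigr\}.
\]
The supremum is the largest value of squared mean plus variance of the fitted output layer. We show in Appendix~\ref{app:upper} that
\begin{equation}\label{eq:BV}
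B^2\le2S\qquad\text{and}\qquad V(Q)\le4B^2(R(Q)+4\eps).
\end{equation}

\begin{theorem}[Empirical Bound 2, factorized posteriors]\label{thm:main}
Assume (A1) and (A2), and fix $\tau\in(0,1)$. For factorized $Q$ put
\[
\Gamma(Q)=\frac{B^2\bigl(\KL_\hid+\log(1/\tau)\bigr)+S\log(eS/\eps)}N .
\]
With probability at least $1-\tau$, every factorized posterior $Q$ satisfies
\begin{align}
R(Q)-\hR(Q)&\le40\sqrt{(\hR(Q)+4\eps)\,\Gamma(Q)}+1600\,\Gamma(Q),\label{eq:main}\\
\sqrt{R(Q)+4\eps}&\le\sqrt{\hR(Q)+4\eps}+40\sqrt{\Gamma(Q)}.\label{eq:root}
\end{align}
Moreover, $\Gamma$ is bounded in terms of the two divergences:
\begin{equation}\label{eq:product}
\Gamma(Q)\le\frac SN\Bigl(2\,\KL_\hid+2\log\frac1\tau+\log\frac{eS}\eps\Bigr).
\end{equation}
\end{theorem}

The depth, the widths, the number of features and the length $\K$ do not appear explicitly. The constant $40$ comes from a crude union bound over $\eta$ and $\lambda$, so Theorem~\ref{thm:general} is the better choice for numerical work.

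\paragraph{Comparison with Theorem~\ref{thm:fs}.}
Let $B$ and $\hR$ be bounded and let $b,\eps,\tau$ be fixed. Then \eqref{eq:main} is of order $\sqrt{(1+\KL)\log(2+\KL)/N}$ whenever this is at most one. No factor $\log N$ appears. For bounded or sub-Gaussian outputs we take $\eps=b^2/N\le\Gamma$ and obtain $R\le2\hR+\mathcal O(\Gamma)$, a remainder of order $1/N$ up to logarithms for bounded divergences.

Our bounds are one-sided, and they do not exploit weak dependence within a sequence. If the inputs are fixed, the outputs are independent across states and the features do not use the outputs, we may regard the $N\K$ scalar outputs as the observations. This includes $N=1$.

The fixed-input case also has a special structure. If the features do not depend on $z$, let $\mm_Q\in\mathbb R^\K$ be the predictive mean and $\boldsymbol\mu=\PP\mathbf y$. Expanding the square gives
\[
\K\,\bigl(R(Q)-\hR(Q)\bigr)=(\PP-\PP_N)|\mathbf y-\boldsymbol\mu|^2+2(\PP_N\mathbf y-\boldsymbol\mu)^T(\mm_Q-\boldsymbol\mu).
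\]
Chebyshev's inequality then bounds the gap of all factorized posteriors by $\mathcal O(bB/\sqrt{N\tau})$. At a constant confidence level the divergence can thus be removed in that case, and the lower bounds below must use random inputs.

\paragraph{Comparison with the second moment bound.}
In effect, \eqref{eq:second} pays $B^2\KL_\out$ where we pay $S\log(eS/\eps)$. For small $B$ this saves a logarithm, and one can use the smaller of the two bounds after halving $\tau$. For large $B$ our bound gains a power of $N$. Take the one-layer posterior of Appendix~\ref{app:lower} with $\KL_\out=a=N^{3/4}$ on $\lceil a\rceil$ input points. It has $R=\mathcal O(1)$, and $\E_Q\PP\ell_\theta^2$ is at least of order $a$. The right side of \eqref{eq:second} is then at least of order $N^{1/4}$ for every $\lambda$, while \eqref{eq:main} bounds the gap by $\mathcal O(N^{-1/8}\sqrt{\log N})$.

\paragraph{Link to the variational bound.}
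The variational lower bound $\mathcal L_{\rm var}$ satisfies
\begin{equation}\label{eq:elbo}
-\mathcal L_{\rm var}(Q)=\frac{N\K}{2\sigma^2}\hR(Q)+\KL_\hid+\KL_\out+\frac{N\K}2\log(2\pi\sigma^2).
\end{equation}
Theorem~\ref{thm:main} uses the same terms with different weights. Minimizing it gives an oracle-type inequality.

\begin{theorem}[Oracle-type inequality]\label{thm:oracle}
Assume (A1) and (A2). Let $\mathcal G$ be a fixed set of factorized posteriors, and suppose that $\widehat Q$ minimizes the right side of \eqref{eq:root} over $\mathcal G$. For each $Q\in\mathcal G$, with probability at least $1-2\tau$,
\[
\sqrt{R(\widehat Q)+4\eps}\le\sqrt{R(Q)+4\eps}+40\sqrt{\Gamma(Q)}+\frac{B(Q)}{\sqrt{N\tau}} .
\]
\end{theorem}

\subsection{Lower bounds}

Let $\K=1$, let the inputs be real and identically distributed, and let $y=0$. Let $\mathrm f$ and $g$ be independent centered GPs with kernel $e^{-(x-x')^2/2}$. We consider the one-layer model $\mathrm f(x)$ and the two-layer model $\mathrm f(g(x))$. Both satisfy (A1) and (A2) with $s=b=\eps=1$. A posterior is \emph{standard} if it is factorized and each layer is a Gaussian inducing point posterior.

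\begin{theorem}[Optimality]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $2\le a\le N$, and consider one of these cases:
\begin{itemize}
\item[(i)] two layers, $3\log a\le\beta\le N^{9/10}$ and $p=1/2$;
\item[(ii)] one layer, $\beta=3\log a$ and $p=1/2$;
\item[(iii)] one layer, $11\le\beta\le N$ and $p=e^{-\beta}$.
\end{itemize}
Then there is an input distribution such that, with probability at least $p$, some standard posterior has $\KL_\out=a$, $B^2=1+2a$, $\KL_\hid\le\beta$, $\hR(Q)\le3$ and
\[
R(Q)-\hR(Q)\ge c\Bigl(\sqrt{a\beta/N}+a\beta/N\Bigr).
\]
In cases (ii) and (iii), $\KL_\hid=0$.
\end{theorem}

Apply Theorem~\ref{thm:main} with $\tau=p/2$. By \eqref{eq:product} it bounds the same gap by $C(\sqrt{a\beta/N}+a\beta/N)$ with an absolute constant $C$. So the worst-case gap is determined up to a constant in all three cases, and each summand of \eqref{eq:product} is necessary. Case (i) also shows that the weight $B^2$ on $\KL_\hid$ cannot be reduced.

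Now take $a=\beta=N^{9/10}$ in case (i), with $N$ large and $\sigma$ fixed. By \eqref{eq:elbo}, $\mathcal L_{\rm var}(Q)/N$ stays bounded, while $R(Q)\ge cN^{4/5}$. Theorem~2 of \citet{fs} bounds the risk by $-\mathcal L_{\rm var}/N$ plus a constant. No such statement can hold under (A1) and (A2) alone.

\begin{theorem}[Coupled layers]\label{thm:coupled}
In the two-layer model, for every $N$ there is an input distribution with the following property. For almost every sample and every $\kappa>0$, some posterior satisfies
\[
\KL(Q\|P)\le\kappa,\qquad\hR(Q)\le3,\qquad R(Q)-\hR(Q)\ge\kappa/2 .
\]
\end{theorem}

Thus a vanishing bound in terms of divergences alone requires a restriction such as factorization. Moreover, an inequality $R-\hR\le(\KL+\log(1/\tau)+\Psi)/\lambda$ for all posteriors forces $\Psi=\infty$ in this example whenever $\lambda>2$. Theorem~\ref{thm:fs} is derived from an inequality of this form, due to \citet{alquier}, so that route does not extend to our setting.

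\section{Conclusion}

We bounded the generalization gap of DGPs with a bounded output kernel under a fourth moment condition. For factorized posteriors the hidden divergence is weighted by the squared amplitude of the output layer. In the ranges of Theorem~\ref{thm:lower}, the resulting product of divergences gives the true worst-case rate. The lower bounds concern the worst posterior with given divergences. Whether the maximizer of the variational bound can behave as badly remains open.

\appendix
\section*{Appendix}

Appendix~\ref{app:lemmas} contains three lemmas. Appendices~\ref{app:upper} and~\ref{app:oracle} prove the upper bounds, and Appendix~\ref{app:lower} proves the lower bounds. We write $\Delta(\ell)=N(\PP\ell-\PP_N\ell)$. We use the Donsker--Varadhan inequality $\E_QZ\le\KL(Q\|P)+\log\E_Pe^Z$.

\section{Three Lemmas}\label{app:lemmas}

\begin{lemma}[Splitting the output posterior]\label{lem:split}
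Let $\rho$ be a distribution on $\mathbb R^d$ with $\kappa=\KL(\rho\|\mathcal N(0,I))<\infty$, mean $\mm$ and covariance $C$. Then $\KL(\mathcal N(\mm,C)\|\mathcal N(0,I))\le\kappa$. Moreover, $C=C_0+C_1$ with $0\prec C_0\preceq2I$, $C_1\succeq0$ and
\begin{equation}\label{eq:split}
\kappa_0+\tfrac12|\mm|^2+\tfrac14\tr C_1\le\kappa,\qquad\text{where }\kappa_0=\KL(\mathcal N(0,C_0)\|\mathcal N(0,I)).
\end{equation}
In particular, $\E_\rho(w^T\phi)^2\le(2+4\kappa)|\phi|^2$ for all $\phi\in\mathbb R^d$.
\end{lemma}

\begin{proof}
Since $\kappa<\infty$, the distribution $\rho$ has a density and finite second moments, so $C\succ0$. The log density ratio of two Gaussians is quadratic. Hence
\[
\kappa=\KL(\rho\|\mathcal N(\mm,C))+\KL(\mathcal N(\mm,C)\|\mathcal N(0,I))\ge\tfrac12|\mm|^2+\tfrac12\sum_jh(c_j),
\]
where the $c_j$ are the eigenvalues of $C$ and $h(c)=c-1-\log c$. Let $C_0$ have the same eigenvectors as $C$ and the eigenvalues $\min(c_j,2)$. As $h$ is convex and $h'(2)=1/2$, we have $h(c)\ge h(\min(c,2))+(c-2)_+/2$. This gives \eqref{eq:split}. Finally, $\E_\rho(w^T\phi)^2\le(2+|\mm|^2+\tr C_1)|\phi|^2$.
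\end{proof}

\begin{lemma}[Matrix lower tail]\label{lem:matrix}
Let $A_1,\dots,A_N$ be independent positive semidefinite matrices with $\tr A_i\le2$, and let $t>0$. The largest eigenvalue $\zeta$ of
\[
X=t\sum_i(\E A_i-A_i)-t^2\sum_i\E A_i
\]
satisfies $\E e^\zeta\le2+4t^2N$.
\end{lemma}

\begin{proof}
Since $A_i^2\preceq2A_i$, we have
\[
\log\E e^{-tA_i}\preceq\E e^{-tA_i}-I\preceq-t\,\E A_i+\tfrac{t^2}2\,\E A_i^2\preceq-(t-t^2)\,\E A_i .
\]
For independent symmetric matrices $X_i$, Lemma~3.4 of \citet{tropp} states that
\[
\E\tr\exp\Bigl(\sum_iX_i\Bigr)\le\tr\exp\Bigl(\sum_i\log\E e^{X_i}\Bigr).
\]
Apply it to the matrices $-tA_i$ and the constant matrix $(t-t^2)\sum_i\E A_i$. By monotonicity of the trace exponential, $\E\tr e^X\le\tr I$. Therefore
\[
\E\tr(e^X-I-X)\le-\E\tr X\le2t^2N .
\]
Every eigenvalue contributes a nonnegative amount to the trace on the left. The claim follows from $e^\zeta\le2+2(e^\zeta-1-\zeta)$.
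\end{proof}

\begin{lemma}[From expectations to exponential moments]\label{lem:entropy}
Let $(\ell_\iota)$ be a countable family of nonnegative functions with $\PP\ell_\iota^2<\infty$, and let $\pi_\iota\in\mathbb R$. Suppose that $\Delta(\ell_\iota)-\pi_\iota\le U$ for all $\iota$, where $U$ is integrable and $\E U\le0$. Put
\[
Z_t=\sup_\iota\bigl\{\Delta(\ell_\iota)-\pi_\iota-tN\,\PP\ell_\iota^2\bigr\}.
\]
Then $\E e^{tZ_t}\le1$ for all $t>0$.
\end{lemma}

\begin{proof}
By monotone convergence we may assume that the family is finite. Then $Z_t$ is integrable, bounded above by a constant, and piecewise linear in $t$ with bounded slopes. Among the maximizers at $t$, let $\ell_*$ be the first one with the smallest second moment. The right derivative of $Z_t$ is $\dot Z_t=-N\PP\ell_*^2$.

Let $Z_t^{(i)}$ be obtained by replacing $z^i$ with an independent copy $\tilde z^i$. Since $\ell_*\ge0$,
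\[
Z_t-Z_t^{(i)}\le\ell_*(\tilde z^i)-\ell_*(z^i)\le\ell_*(\tilde z^i).
\]
Write $\operatorname{Ent}F=\E[F\log F]-\E F\log\E F$. The symmetrized modified logarithmic Sobolev inequality \citep[Theorem~6.15]{blm} gives the first step of
\[
\operatorname{Ent}e^{tZ_t}\le t^2\sum_i\E\bigl[e^{tZ_t}(Z_t-Z_t^{(i)})_+^2\bigr]\le t^2\,\E\bigl[e^{tZ_t}N\PP\ell_*^2\bigr]=-t^2\,\E\bigl[\dot Z_te^{tZ_t}\bigr].
\]
The second step uses that the copies are independent of $Z_t$ and $\ell_*$.

The function $H(t)=t^{-1}\log\E e^{tZ_t}$ is continuous on $(0,\infty)$. By dominated convergence its right derivative is
\[
\frac{\operatorname{Ent}e^{tZ_t}+t^2\,\E[\dot Z_te^{tZ_t}]}{t^2\,\E e^{tZ_t}}\le0 .
\]
So $H$ is nonincreasing. Finally, $H(t)\le t^{-1}\log\E e^{tZ_0}$, and the right side tends to $\E Z_0\le0$ as $t\downarrow0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:general} and Theorem~\ref{thm:main}}\label{app:upper}

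\begin{proof}[Proof of Theorem~\ref{thm:general}]
We first control all output posteriors in expectation, for fixed $g$. We then pass to an exponential moment, and finally change measure in $g$ only. For a distribution $\rho$ of $w$ with $\kappa=\KL(\rho\|P_\out)<\infty$, put $S=b^2+4s^2\kappa$ and
\[
\pi(g,\rho)=\eta N(\PP\ell_{g,\rho}+\eps)+\frac{3S}\eta\log\frac{(6+2\eta^2N)S}{b^2}.
\]

\emph{Step 1: fixed $g$ and finitely many features.} We construct an integrable $U$ with $\E U\le0$ such that
\begin{equation}\label{eq:step1}
\Delta(\ell_{g,\rho})\le\pi(g,\rho)+U\qquad\text{for all such }\rho .
\end{equation}
Write $\phi=\phi_g$, $t=\eta/3$ and $y^\circ=y\,\one\{Y\le b^2\}$. With the notation of Lemma~\ref{lem:split}, $\ell_{g,\rho}=\ell_0+\ell_1+\ell_2+\ell_3$, where
\begin{align*}
\ell_0&=\int\phi^TC_0\phi\,d\nu,&\ell_1&=\int\bigl[(y^\circ-\mm^T\phi)^2+\phi^TC_1\phi\bigr]d\nu,\\
\ell_2&=-2\,\mm^T\chi,\quad\chi=\int(y-y^\circ)\phi\,d\nu,&\ell_3&=Y\,\one\{Y>b^2\}.
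\end{align*}
By (A2), $\PP\ell_3\le\eps$. Also $\ell_0+\ell_1=\E_\rho\int(y^\circ-w^T\phi)^2d\nu\le2\ell_{g,\rho}+2\ell_3$. Hence
\begin{equation}\label{eq:l01}
\PP(\ell_0+\ell_1)\le2(\PP\ell_{g,\rho}+\eps).
\end{equation}

\emph{The term $\ell_0$.} Let $q_w=\int(w^T\phi)^2d\nu$, $t_0=t/(3s^2)$ and
\[
F_0=\E_{w\sim\mathcal N(0,I)}\exp\bigl(t_0\Delta(q_w)-\tfrac12t_0^2N\,\PP q_w^2\bigr).
\]
Independence and $e^{-x}\le1-x+x^2/2$ for $x\ge0$ give $\E F_0\le1$. By Jensen's inequality, $\log F_0$ is bounded below and $\E\log F_0\le0$. Under $w\sim\mathcal N(0,C_0)$ the mean of $q_w$ is $\ell_0$, and the mean of $q_w^2$ is at most $3\int(\phi^TC_0\phi)^2d\nu\le6s^2\ell_0$. The Donsker--Varadhan inequality gives
\begin{equation}\label{eq:l0}
\Delta(\ell_0)\le tN\,\PP\ell_0+\frac{3s^2}t(\kappa_0+\log F_0).
\end{equation}

\emph{The term $\ell_1$.} Define
\[
\psi=\begin{pmatrix}\phi/s\\y^\circ/b\end{pmatrix},\quad A(z)=\int\psi\psi^Td\nu,\quad v=\begin{pmatrix}s\,\mm\\-b\end{pmatrix},\quad W=vv^T+\begin{pmatrix}s^2C_1&0\\0&0\end{pmatrix}.
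\]
Then $\tr A\le2$ and $\ell_1=\tr(WA)$. By \eqref{eq:split}, $T=\tr W$ lies in $[b^2,S]$. Take $X$ and $\zeta$ from Lemma~\ref{lem:matrix} with $A_i=A(z^i)$. They do not depend on $\rho$, and
\[
\Delta(\ell_1)=tN\,\PP\ell_1+\tr(WX)/t\le tN\,\PP\ell_1+T\zeta/t .
\]
Put $D=2+4t^2N$. The inequality $x\le e^x-1$ at $x=\zeta-\log(DT/b^2)$ gives
\[
T\zeta\le T\log(DT/b^2)+b^2e^\zeta/D-T .
\]
Since $b^2\le T\le S$, we obtain
\begin{equation}\label{eq:l1}
\Delta(\ell_1)\le tN\,\PP\ell_1+\frac St\log\frac{DS}{b^2}+\frac{b^2}t\Bigl(\frac{e^\zeta}D-1\Bigr).
\end{equation}

\emph{The term $\ell_2$.} We have $|\chi|^2\le s^2\ell_3$. So the vector $\xi=\Delta(\chi)$ satisfies $\E|\xi|^2\le Ns^2\eps$, and
\begin{equation}\label{eq:l2}
\Delta(\ell_2)=-2\,\mm^T\xi\le s^2|\mm|^2/t+t|\xi|^2/s^2 .
\end{equation}

Now let
\[
U=\frac{3s^2}t\log F_0+\frac{b^2}t\Bigl(\frac{e^\zeta}D-1\Bigr)+t\Bigl(\frac{|\xi|^2}{s^2}-N\eps\Bigr)+\Delta(\ell_3).
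\]
It does not depend on $\rho$, and each summand is integrable with nonpositive mean. By \eqref{eq:split}, $s^2(3\kappa_0+|\mm|^2)\le3s^2\kappa\le S$. Adding \eqref{eq:l0}--\eqref{eq:l2} and using \eqref{eq:l01} yields
\[
\Delta(\ell_{g,\rho})\le3tN(\PP\ell_{g,\rho}+\eps)+\frac St\log\frac{eDS}{b^2}+U .
\]
Since $t=\eta/3$ and $eD\le6+2\eta^2N$, this proves \eqref{eq:step1}.

\emph{Step 2: an exponential moment.} Put
\[
G(g,\rho)=\Delta(\ell_{g,\rho})-\pi(g,\rho)-\lambda\,\PP\ell_{g,\rho}^2 .
\]
We claim that there is $Z(g)$, jointly measurable in $g$ and the data, with
\begin{equation}\label{eq:step2}
G(g,\rho)\le Z(g)\quad\text{for all $\rho$ with $\kappa<\infty$},\qquad\E e^{\lambda Z(g)/N}\le1 .
\end{equation}

Suppose first that there are $d<\infty$ features. Replacing $\rho$ by $\mathcal N(\mm,C)$ leaves $\ell_{g,\rho}$ unchanged and does not increase $S$. So it suffices to consider Gaussian $\rho$. By (A2), $\PP Y^2<\infty$, and hence $G(g,\mathcal N(\mm,C))$ is continuous in $\mm$ and $C\succ0$. Let $Z_d(g)$ be its supremum over a countable dense set. By \eqref{eq:step1} and Lemma~\ref{lem:entropy} with parameter $\lambda/N$, this variable satisfies \eqref{eq:step2}.

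For infinitely many features, let $Z_d$ belong to the model truncated to the first $d$ features, and put $Z=\liminf_dZ_d$. Fatou's lemma gives the moment bound in \eqref{eq:step2}. Fix $\rho$. Its finite-dimensional marginals have divergence at most $\kappa$. Since $\rho\ll P_\out$, the series in \eqref{eq:model} converges $\rho$-almost surely for each $(z,u)$. Lemma~\ref{lem:split} and Fatou's lemma give
\begin{equation}\label{eq:tail}
\E_\rho\Bigl(\sum_{j>d}w_j\phi_{g,j}\Bigr)^2\le(2+4\kappa)\sum_{j>d}\phi_{g,j}^2\le2S\qquad(d\ge0).
\end{equation}
Thus the truncated losses converge pointwise to $\ell_{g,\rho}$ and are bounded by $2Y+4S$. Their first and second moments converge by dominated convergence. Since $\pi$ increases with $S$, we get $G(g,\rho)\le Z(g)$.

\emph{Step 3: change of measure.} By Tonelli's theorem and Markov's inequality, $\E_{g\sim P_\hid}e^{\lambda Z(g)/N}\le1/\tau$ with probability at least $1-\tau$. Take a posterior $Q$ for which the right side in the theorem is finite, as there is nothing to prove otherwise. Then $G(g,Q_g)$ is $Q_\hid$-integrable. On the above event the Donsker--Varadhan inequality gives
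\[
\E_{g\sim Q_\hid}G(g,Q_g)\le\frac N\lambda\bigl(\KL_\hid+\log(1/\tau)\bigr).
\]
Dividing by $N$ completes the proof.
\end{proof}

\begin{proof}[Proof of \eqref{eq:BV}]
Inequality \eqref{eq:tail} with $d=0$ gives $B^2\le2S$. By Minkowski's inequality, $\ell=\ell_{g,Q_\out}$ satisfies $\ell\le(\sqrt Y+B)^2$. If $Y\le B^2$, then $\ell\le4B^2$. Otherwise $Y>b^2$ and $\ell\le4Y$. Hence
\[
\ell^2\le4B^2\ell+16Y^2\one\{Y>b^2\},
\]
and (A2) gives $V\le4B^2R+16b^2\eps\le4B^2(R+4\eps)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Inequality \eqref{eq:product} follows from $B^2\le2S$. For integers $i,j\ge0$, apply Theorem~\ref{thm:general} with
\[
\eta_i=\frac{2^i}{\sqrt N},\qquad\lambda_{ij}=\frac{N\eta_i}{2^{j+2}b^2},\qquad\tau_{ij}=2^{-i-j-2}\tau .
\]
With probability at least $1-\tau$ all these bounds hold together. On this event, fix a factorized $Q$ and put
\[
r=R(Q)+4\eps,\qquad\gamma=N\Gamma/S\ge\log(eS/\eps)\ge1 .
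\]
Since $\PP Y\le b^2+\eps\le2B^2$, we have $r\le(1+\sqrt2)^2B^2+4B^2\le20S$. So $20N\Gamma/r\ge1$, and we can choose $i,j\ge0$ with
\[
20N\Gamma/r\le4^i<80N\Gamma/r,\qquad B^2\le2^jb^2<2B^2 .
\]
Write $\eta=\eta_i$ and $\lambda=\lambda_{ij}$. We use $r\ge4\eps$, $\log\gamma\le\gamma-1$ and $\log(S/b^2)\le\log(S/\eps)\le\gamma-1$ to get
\begin{align*}
\log4^i&\le\log20+\log\gamma+\log(S/\eps)\le3\gamma,\\
\log2^{j+2}&\le\log(16S/b^2)\le3\gamma,\\
\log\frac{(6+2\eta^2N)S}{b^2}&\le\log8+\log4^i+\log(S/b^2)\le6\gamma .
\end{align*}
In particular, $\log(1/\tau_{ij})\le\log(1/\tau)+4.5\gamma$. By \eqref{eq:BV} and the choice of $j$, we have $\lambda V/N\le\eta r$ and $1/\lambda\le8B^2/(\eta N)$. Therefore
\[
R-\hR\le2\eta r+\frac{18S\gamma+8B^2(\KL_\hid+\log(1/\tau))+36B^2\gamma}{\eta N}\le2\eta r+\frac{98\,\Gamma}\eta,
\]
where we used $B^2\le2S$ and $S\gamma=N\Gamma$. As $20\Gamma/r\le\eta^2<80\Gamma/r$, it follows that
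\begin{equation}\label{eq:self}
R-\hR\le\bigl(2\sqrt{80}+98/\sqrt{20}\bigr)\sqrt{r\Gamma}\le40\sqrt{r\Gamma}.
\end{equation}
Dividing by $\sqrt r+(\hR+4\eps)^{1/2}$ gives \eqref{eq:root}. Inserting \eqref{eq:root} into \eqref{eq:self} gives \eqref{eq:main}.
\end{proof}

\section{Proof of Theorem~\ref{thm:oracle}}\label{app:oracle}

Fix $Q\in\mathcal G$ and put $r=R(Q)+4\eps$. By independence, Jensen's inequality and \eqref{eq:BV}, the variance of $\hR(Q)$ is at most $V(Q)/N\le4B^2r/N$. By Chebyshev's inequality, with probability at least $1-\tau$,
\[
\hR(Q)+4\eps\le r+2B\sqrt{r/(N\tau)}\le\bigl(\sqrt r+B/\sqrt{N\tau}\bigr)^2 .
\]
Now apply \eqref{eq:root} to $\widehat Q$, and use that its right side is no larger at $\widehat Q$ than at $Q$.\qed

\section{Proof of Theorem~\ref{thm:lower} and Theorem~\ref{thm:coupled}}\label{app:lower}

The output layer will pay $a$ once, for a bump of squared height $2a$. The hidden layer will then move input points that are rare in the sample onto this bump. The following lemma provides such points.

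\begin{lemma}\label{lem:cells}
Distribute $N$ independent points uniformly over $n\ge2$ cells. Let $N_j$ be the counts and $\mu=N/n$.
\begin{itemize}
\item[(a)] $\Pr(N_1=0)\ge e^{-2\mu}$. If $1\le t\le\mu$, then $\Pr(N_1\le\mu-\sqrt{\mu t})\ge e^{-11t}$.
\item[(b)] If $m\ge1$ and $n\Pr(N_1\le x)\ge8m$, then with probability at least $1/2$ there are at least $m$ cells with $N_j\le x$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The first claim follows from $1-1/n\ge e^{-2/n}$. For the second, let $i=\lfloor\mu-\sqrt{\mu t}\rfloor\ge0$, so that $\mu-i\le2\sqrt{\mu t}$. Let $H$ be the divergence of the Bernoulli law with mean $i/N$ from the one with mean $1/n$. Bounding it by the $\chi^2$-divergence gives
\[
NH\le\frac{(\mu-i)^2}{\mu(1-1/n)}\le8t .
\]
If $i=0$, then $\Pr(N_1\le i)=e^{-NH}\ge e^{-8t}$. For $1\le i<\mu$, the theorem of \citet{zubkov} states that $\Pr(N_1\le i)\ge\Phi(-\sqrt{2NH})$, where $\Phi$ is the standard normal distribution function. Finally, for $t\ge1$,
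\[
\Phi(-4\sqrt t)\ge\frac{4\sqrt t\,e^{-8t}}{\sqrt{2\pi}\,(1+16t)}\ge0.09\,t^{-1/2}e^{-8t}\ge e^{-11t}.
\]

(b) Multinomial counts are negatively associated \citep{joag}. So the events $\{N_j\le x\}$ have pairwise nonpositive correlations, and the variance of their number is at most its mean $E\ge8m$. By Chebyshev's inequality, the number is below $E/2$ with probability at most $4/E\le1/2$.
\end{proof}

\paragraph{The posteriors.}
Let the input be uniform on the points $x_j=j\delta$, $j=1,\dots,n$, where $\delta\ge3$. Their kernel matrix $\Sigma$ satisfies $\Sigma\succeq I/2$ by diagonal dominance. Let $J\subset\{1,\dots,n\}$ have $m$ elements. Write $p_J=m/n$ for its probability and $\hat p_J$ for its empirical frequency. Let $a\ge2$ and $\alpha=\sqrt{3\log a}$.

In the two-layer model, give the hidden layer the inducing points $x_1,\dots,x_n$ and the inducing law $\mathcal N(\alpha\one_J,\Sigma)$. Give the output layer the single inducing point $\alpha$ and the inducing law $\mathcal N(\sqrt{2a},1)$. This standard posterior $Q_J$ has
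\[
\KL_\out=a,\qquad\KL_\hid=\tfrac12\alpha^2\one_J^T\Sigma^{-1}\one_J\le3m\log a,\qquad\E\,\mathrm f(h)^2=1+2a\,e^{-(h-\alpha)^2}.
\]
In particular, $B^2=1+2a$. We have $g(x_j)\sim\mathcal N(\alpha\one_J(j),1)$, and $\E e^{-(x+\xi)^2}=e^{-x^2/3}/\sqrt3$ for a standard normal $\xi$. So the expected loss at $x_j$ is $1+\frac2{\sqrt3}(1+(a-1)\one_J(j))$. Consequently,
\begin{equation}\label{eq:exact}
\hR(Q_J)=1+\tfrac2{\sqrt3}\bigl(1+(a-1)\hat p_J\bigr),\qquad R(Q_J)-\hR(Q_J)=\tfrac2{\sqrt3}(a-1)(p_J-\hat p_J).
\end{equation}
For any $\varrho>0$ we obtain the implication
\begin{equation}\label{eq:reduce}
\hat p_J\le\frac1{2a}\ \text{ and }\ p_J-\hat p_J\ge\varrho\quad\Longrightarrow\quad\hR\le3\ \text{ and }\ R-\hR\ge\frac{a\varrho}2 .
\end{equation}

In the one-layer model, let $J=\{j\}$. Use the inducing point $x_j$ and the inducing law $\mathcal N(\sqrt{2a},1)$. Again $\KL_\out=a$ and $B^2=1+2a$. The expected loss at $x_i$ is $1+2ae^{-(x_i-x_j)^2}$, which differs from $1+2a\one\{i=j\}$ by at most $2ae^{-\delta^2}$. So \eqref{eq:reduce} holds here too, if $\delta$ is large enough in terms of $a$ and $\varrho$.

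\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The symbol $\asymp$ hides absolute constants. Put $\Gamma_*=a\beta/N$, and let $c_0\in(0,1]$ be a small absolute constant. By \eqref{eq:reduce}, it suffices to choose $n$ so that, with probability at least $p$, a set $J$ of admissible size satisfies the premise of \eqref{eq:reduce} with $\varrho$ at least of order
\[
\sqrt{\beta/(aN)}\quad\text{if }\Gamma_*\le c_0,\qquad\qquad\beta/N\quad\text{if }\Gamma_*>c_0 .
\]

\emph{Cases (i) and (ii).} Let $m=\lfloor\beta/(3\log a)\rfloor\ge1$. Then $\beta/6\le m\log a\le\beta/3$. This gives $\KL_\hid\le\beta$ in case (i), and $m=1$ in case (ii).

If $\Gamma_*\le c_0$, take $t=1+(\log a)/11$ and $n=8m\lceil e^{11}a\rceil$. Then $mt\asymp\beta$ and $nt\asymp a\beta$, so $t\le N/n$ if $c_0$ is small enough. Also $ne^{-11t}\ge8m$. By Lemma~\ref{lem:cells}, with probability at least $1/2$ some $J$ of size $m$ has $\hat p_J\le m/n\le1/(2a)$ and
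\[
p_J-\hat p_J\ge m\sqrt{t/(nN)}\asymp\sqrt{\beta/(aN)} .
\]

If $\Gamma_*>c_0$, take $n=\lceil40N/\log N\rceil\le80N/\log N$. We have $N^{1/20}\ge(e/20)\log N$ and $m\le\max(1,N^{9/10}/2)$. Hence
\[
ne^{-2N/n}\ge40N^{19/20}/\log N\ge2eN^{9/10}\ge8m .
\]
By Lemma~\ref{lem:cells}, with probability at least $1/2$ some $J$ of size $m$ has $\hat p_J=0$. Since $a\le N$, its probability is $p_J\ge m\log N/(80N)\ge\beta/(480N)$.

\emph{Case (iii).} Let $J=\{1\}$. If $\Gamma_*\le c_0$, take $n=\lceil2a\rceil\le3a$ and $t=\beta/11$, so that $1\le t\le N/n$. By Lemma~\ref{lem:cells}(a), with probability at least $e^{-\beta}$ we have $\hat p_J\le1/(2a)$ and $p_J-\hat p_J\ge\sqrt{\beta/(33aN)}$.

If $\Gamma_*>c_0$, take $n=\lceil2N/\beta\rceil\in[2,3N/\beta]$. Then $p_J\ge\beta/(3N)$, and $\hat p_J=0$ with probability at least $e^{-\beta}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coupled}]
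Take $n=2N$. Every sample from these points misses a set $J$ of $N$ of them. By \eqref{eq:exact}, for every $a\ge2$,
\[
\KL(Q_J\|P)\le a+3N\log a,\qquad\hR(Q_J)\le3,\qquad R(Q_J)-\hR(Q_J)=(a-1)/\sqrt3 .
\]
The prior has $R(P)=\hR(P)=1$. For large $a$, put $\vartheta=\kappa/(a+3N\log a)\le1$ and $Q=(1-\vartheta)P+\vartheta Q_J$. Then $\hR(Q)\le3$, and $\KL(Q\|P)\le\kappa$ by convexity. The gap of $Q$ is $\vartheta(a-1)/\sqrt3$. As $a\to\infty$ it tends to $\kappa/\sqrt3>\kappa/2$.
\end{proof}

\end{document}
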